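# A Short Proof and a Correction of the LinFACTE Sample Complexity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** LinFACTE identifies all $\varepsilon$-best arms of a linear bandit. Its main guarantee bounds the number of samples by a minimax design value, multiplied by the dimension, two logarithmic factors and a constant. We prove such a bound in a page by examining a single arm, and we remove one of the logarithmic factors. The constant was claimed to be universal. A four-arm example shows that this claim is false and that our explicit constant has the right order. We also prove the claimed inequality with a universal constant for a different, simpler algorithm.

**Key words:** pure exploration; linear bandits; optimal design; sample complexity

## 1. Introduction

A drug screening campaign usually advances several compounds, because the most potent one may fail later for unrelated reasons. The experimenter therefore wants every candidate within $\varepsilon$ of the best, using as few assays as possible. When potency is linear in known molecular features, this is the problem of identifying all $\varepsilon$-best arms in a linear bandit.

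The manuscript *Pure Exploration Linear Bandit Drug Discovery* (Anonymous n.d.), called the *source* below, proposes the LinFACTE algorithm for this problem. Its main result, Theorem 5, concerns $\mathcal{XY}$-optimal sampling and assumes that $\|a_1-a_i\|_2^2\ge L_2$ for every $\varepsilon$-best arm $i\ne1$. It asserts that, on an event $\mathcal E$ of probability at least $1-\delta$, the output is correct and the number of samples $T$ satisfies

$$\mathbb E[T\mid\mathcal E]\le C_4\,dR\Lambda H+n_0R \tag{1}$$

for a universal constant $C_4$. Here $d$ is the dimension, $R$ bounds the number of rounds, $\Lambda$ is a logarithmic confidence term, $H$ is a minimax design value, and $n_0$ is the cost of rounding a design. Section 2 gives the definitions.

### 1.1. Main Contributions

**A short proof.** Theorem 1 shows that the unchanged algorithm satisfies

$$T\le768\,\kappa\,d\Lambda H+n_0R$$

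on $\mathcal E$, for every instance. The explicit number $\kappa$ is determined by the arm nearest the threshold. This gives (1) with $C_4=768\kappa$, and the factor $R$ in the leading term is not needed.

The source compares the design of every round with $H$, using deterministic supersets of the active set, a chain of minimax inequalities and a gauge estimate. Our proof needs none of these. It sums one geometric series and keeps one term of the maximum that defines $H$.

**A necessary correction.** We do not prove (1) for LinFACTE with a universal constant, because that statement is false. Proposition 2 refutes it, even with the geometry-dependent constant that appears in the source's proof. The same example attains our leading term up to a numerical factor. It also shows that $H\log(1/2.4\delta)$ is not always a lower bound, contrary to the source's Theorem 3. Proposition 1 supplies a valid lower bound to use in its place.

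**The inequality with a universal constant.** Theorem 2 proves (1) with $C_4=192$, and without the assumption involving $L_2$, for an algorithm that keeps one fixed design.

### 1.2. Related Literature

**1.2.1. All $\varepsilon$-Best Arms Identification.** Mason et al. (2020) introduced the problem for unstructured bandits, along with the type of elimination rule that LinFACTE uses. They observed that elimination oversamples nearly optimal arms when a bad arm lies very close to the threshold. Our counterexample transfers this effect to a linear model of fixed dimension. Mason et al. (2022) apply experimental design to the multiplicative version of the problem. Li et al. (2025) study the algorithm under the name LinFACT and state the same lower-bound formula as the source. Our numbering, and our claims about the upper bound, refer only to the source.

**1.2.2. Pure Exploration for Linear Bandits.** Our ingredients are known. The two inequalities in Lemma 1 are classical. They are used for best arm identification by Soare et al. (2014, Lemma 2) and Fiez et al. (2019, Lemma 1), and they occur in the source's Lemma EC.4.3. The source also sums a geometric series in its analysis of $G$-optimal sampling. Our observation is that these ingredients alone suffice. Since (1) contains a factor $d$, the round-by-round comparison in the style of Fiez et al. (2019) can be dropped.

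Algorithm 2 adapts the static $G$-allocation and the direction-dependent stopping rule of Soare et al. (2014). Proposition 1 uses the change of measure of Kaufmann et al. (2016).

## 2. Problem Formulation

### 2.1. Linear Bandits

There are $K\ge2$ distinct arms $a_1,\dots,a_K$ with $\|a_i\|_2\le L_1$. After passing to their span, we may assume that they span $\mathbb R^d$. Pulling arm $i$ returns $\mu_i=a_i^\top\theta$ plus conditionally $1$-sub-Gaussian noise. Arm 1 is the unique best arm, and $\Delta_i=\mu_1-\mu_i$.

Fix $\varepsilon>0$ and $\delta\in(0,1)$. The arms in $G_\varepsilon=\{i:\Delta_i\le\varepsilon\}$ are *good* and the others are *bad*. We assume that no $\Delta_i$ equals $\varepsilon$, since otherwise the right side of (1) is infinite. An algorithm is *$\delta$-PAC* if it stops and returns $G_\varepsilon$ with probability at least $1-\delta$ whenever $\theta$ has a unique best arm and no arm on the threshold.

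### 2.2. Optimal Design

A *design* is a probability vector $p$ on the arms, and $V_p=\sum_ip_ia_ia_i^\top$. For positive semidefinite $V$, put

$$\|y\|_{V^{-1}}^2=\sup_x\,(2x^\top y-x^\top Vx).$$

This equals $y^\top V^{+}y$ on the range of $V$ and is infinite elsewhere, which accounts for the source's projection step. The formula shows that $V\preceq cW$ implies $\|y\|^2_{W^{-1}}\le c\|y\|^2_{V^{-1}}$.

**Lemma 1.**

*(a) (Kiefer and Wolfowitz 1960.) Every nonempty set $S$ of arms supports a design $\pi$ with $\|a_i\|^2_{V_\pi^{-1}}\le d$ for all $i\in S$. Hence $\|a_i-a_j\|^2_{V_\pi^{-1}}\le4d$ for all $i,j\in S$.*

*(b) Every design $p$ and vector $y$ satisfy $\|y\|^2_{V_p^{-1}}\ge\|y\|_2^2/L_1^2$.*

Section EC.5 recalls the proof.

As in the source, we are given a rounding procedure with accuracy $\rho\in(0,1]$ and an integer $n_0\ge1$ depending only on $d$ and $\rho$. Given a design $\pi$, a finite set $\mathcal Y$ of directions and an integer $N\ge n_0$, it selects $N$ pulls whose information matrix $V$ satisfies

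$$\max_{y\in\mathcal Y}\|y\|^2_{V^{-1}}\le\frac{1+\rho}{N}\max_{y\in\mathcal Y}\|y\|^2_{V_\pi^{-1}}. \tag{2}$$

Such procedures exist with $n_0=O(d/\rho^2)$ (Allen-Zhu et al. 2021, Fiez et al. 2019). The source writes $\epsilon$ and $r(\epsilon)$ for $\rho$ and $n_0$.

### 2.3. Further Notation

Let $\zeta=\min_i|\Delta_i-\varepsilon|$, and set

$$R=\max\Big\{1,\Big\lceil\log_2\frac4\zeta\Big\rceil\Big\},\qquad \Lambda=\log\frac{2K(R+1)}\delta,\qquad \ell_r=\log\frac{2K(K-1)r(r+1)}\delta.$$

Thus $R$ is the source's $R_{\rm upper}$, taken to be at least one, and $\ell_r\le2\Lambda$ for $r\le R$. The source's $(\Gamma^*)^{-1}$ is

$$H=\min_p\max_{(j,i)\in\mathcal P}\frac{2\|a_j-a_i\|^2_{V_p^{-1}}}{m_{ji}^2},\qquad m_{ji}=|\mu_j-\mu_i-\varepsilon|, \tag{3}$$

where $\mathcal P=\{(j,i):i\in G_\varepsilon,\ j\ne i\}\cup\{(1,i):i\notin G_\varepsilon\}$.

Finally, choose $k\ne1$ to minimize $|\Delta_k-\varepsilon|$, and put

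$$\xi=|\Delta_k-\varepsilon|,\qquad \kappa=\frac{L_1^2\max\{1,\xi^2\}}{\|a_1-a_k\|_2^2}.$$

Under the source's assumption involving $L_2$, we have

$$\kappa\le\kappa_0\max\{1,\xi^2\},\qquad \kappa_0=\begin{cases}L_1^2/L_2&\text{if $k$ is good,}\\ L_1^2\|\theta\|_2^2/\varepsilon^2&\text{if $k$ is bad.}\end{cases} \tag{4}$$

The second case follows from $\varepsilon<\Delta_k\le\|a_1-a_k\|_2\|\theta\|_2$.

## 3. Algorithm

### 3.1. LinFACTE with $\mathcal{XY}$-Optimal Sampling

We restate the source's algorithm for exact identification (slack $\gamma=0$), expressing its tests through empirical gaps.

**Algorithm 1.** Initially all arms are active. In round $r=1,2,\dots$, let $A_r$ be the active set and $\varepsilon_r=2^{-r}$.

1. Find a design on $A_r$ attaining $g_r=\min_\pi\max_{i,j\in A_r}\|a_i-a_j\|^2_{V_\pi^{-1}}$.
2. Round it for these directions, and take $T_r=\max\{\lceil2(1+\rho)g_r4^r\ell_r\rceil,n_0\}$ samples.
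3. Compute a least squares estimate $\hat\theta_r$ from these samples. For $i\in A_r$, let $D_i=\max_{j\in A_r}(a_j-a_i)^\top\hat\theta_r$.
4. Label $i$ good if $D_i<\varepsilon-2\varepsilon_r$, and bad if $D_i>\varepsilon+2\varepsilon_r$. Labels carry over to later rounds.
5. Remove the arms labeled bad, and the arms labeled good that have $D_i\ge2\varepsilon_r$.
6. If every arm has a label, return those labeled good.

Our results also hold if line 1 optimizes over designs on all $K$ arms.

### 3.2. A Fixed-Design Variant

**Algorithm 2.** Let $\pi$ be the design of Lemma 1(a) for the set of all arms. In round $r=1,2,\dots$:

1. Round $\pi$ for the directions $(a_j-a_i)/\|a_j-a_i\|_{V_\pi^{-1}}$, $i\neq j$, and take $N_r=2^{r-1}n_0$ samples.
2. From these samples compute $\hat\theta_r$, the information matrix $V_r$, and the widths $w_{ji}=\sqrt{2\ell_r}\,\|a_j-a_i\|_{V_r^{-1}}$.
3. Label $i$ good if $(a_j-a_i)^\top\hat\theta_r+w_{ji}<\varepsilon$ for all $j\ne i$. Label it bad if $(a_j-a_i)^\top\hat\theta_r-w_{ji}>\varepsilon$ for some $j$.
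4. If every arm receives a label in this round, return those labeled good.

## 4. Main Theoretical Results

Complete proofs are in the E-Companion. Theorem 1 depends only on Lemma 1.

### 4.1. A Lower Bound on the Sample Complexity

**Proposition 1.** *Suppose that the noise is standard Gaussian and that $\|a_1-a_i\|_2^2\ge L_2$ for all $i\in G_\varepsilon\setminus\{1\}$. Every $\delta$-PAC algorithm satisfies*

$$\mathbb E[T]\ge\frac{2}{\kappa_0\xi^2}\log\frac1{2.4\delta}.$$

### 4.2. Upper Bounds

**Theorem 1.** *For every instance there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\delta$ on which Algorithm 1 returns $G_\varepsilon$ within $R$ rounds and*

$$T\le1536\,d\Lambda\max\{1,\xi^{-2}\}+n_0R\le768\,\kappa\,d\Lambda H+n_0R. \tag{5}$$

*In particular, (1) holds with $C_4=768\kappa$.*

Consider the usual regime $\xi\le1$. If arm $k$ is good, or more generally if $\|a_1-a_k\|_2^2\ge L_2$, we may take $C_4=768L_1^2/L_2$. In all cases we may take $C_4=768\kappa_0$, by (4). For $\delta<1/2.4$, the leading term of the first bound in (5) is within a factor $768\kappa_0d\Lambda/\log(1/2.4\delta)$ of Proposition 1.

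**Theorem 2.** *For every instance there is an event of probability at least $1-\delta$ on which Algorithm 2 returns $G_\varepsilon$ and*

$$T\le192\,d\Lambda H+n_0.$$

*In particular, Algorithm 2 satisfies (1) with $C_4=192$.*

**4.2.1. Proof Sketch of Theorem 1.** Round $r$ costs $O(d4^r\Lambda)$ samples beyond $n_0$. This cost ends once $2^{-r}$ falls below a fixed fraction of $\xi$, which gives the first bound in (5). The single pair $(1,k)$ in (3) gives the second.

### 4.3. Necessity of the Correction

**Proposition 2.** *Fix $\delta<1/2.4$ and take standard Gaussian noise. Among instances with $K=4$, $d=3$, $L_1=1$ and $L_2=2$, the following hold.*

*(a) No constant $C_4$ makes (1) valid for Algorithm 1, whichever event of probability at least $1-\delta$ is used. Moreover, there are instances with arbitrarily large $\kappa$ on which $T\ge\kappa d\Lambda H/18$ with probability at least $1-\delta$.*

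*(b) There are instances with arbitrarily large $H$ on which the $\delta$-PAC Algorithm 2 has uniformly bounded $\mathbb E[T]$. Hence the inequality $\mathbb E[T]\ge H\log(1/2.4\delta)$ can fail.*

The source's upper-bound argument fails at step (iv) of its (EC.2.57). That step passes from the unlabeled good arms to all active good arms, but the first set may be empty. Its lower-bound argument assumes that a bad arm becomes good once it is within $\varepsilon$ of arm 1. Another arm may still exceed it by more than $\varepsilon$.

## 5. Conclusion

The guarantee for LinFACTE follows from the Kiefer–Wolfowitz bound and one comparison, between the best arm and the arm nearest the threshold. The constant must deteriorate when these two arms have nearly equal features. A fixed design with direction-dependent confidence widths avoids this loss.

## References

Allen-Zhu Z, Li Y, Singh A, Wang Y (2021) Near-optimal discrete optimization for experimental design: A regret minimization approach. *Mathematical Programming* 186:439–478.

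Anonymous (n.d.) Pure exploration linear bandit drug discovery. Manuscript submitted to *Operations Research*.

Fiez T, Jain L, Jamieson K, Ratliff L (2019) Sequential experimental design for transductive linear bandits. *Advances in Neural Information Processing Systems* 32. arXiv:1906.08399.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17:1–42.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12:363–366.

Li Z, Ma T, Hua C, Zhu R (2025) Identifying all $\varepsilon$-best arms in (misspecified) linear bandits. arXiv:2510.00073.

Mason B, Camilleri R, Mukherjee S, Jamieson K, Nowak R, Jain L (2022) Nearly optimal algorithms for level set estimation. *AISTATS*. arXiv:2111.01768.

Mason B, Jain L, Tripathy A, Nowak R (2020) Finding all $\epsilon$-good arms in stochastic bandits. *Advances in Neural Information Processing Systems* 33. arXiv:2006.08850.

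Soare M, Lazaric A, Munos R (2014) Best-arm identification in linear bandits. *Advances in Neural Information Processing Systems* 27. arXiv:1409.6110.

# E-Companion

## EC.1. Proof of Proposition 1

We may assume $\delta<1/2.4$. We use Lemma 1 of Kaufmann et al. (2016) in its standard form for $\delta$-PAC algorithms. If the instances $\theta$ and $\vartheta$ have different answers and $n_i$ counts the pulls of arm $i$, then

$$\sum_i\mathbb E_\theta[n_i]\,\frac{(a_i^\top(\theta-\vartheta))^2}{2}\ge\log\frac1{2.4\delta}.$$

The left side is at most $\mathbb E_\theta[T]L_1^2\|\theta-\vartheta\|_2^2/2$.

If $k$ is good, let $y=a_1-a_k$ and $\vartheta=\theta+ty/\|y\|_2^2$ with $t>\xi$. Then $k$ is bad under $\vartheta$. As $t\downarrow\xi$, the distance $\|\theta-\vartheta\|_2$ tends to $\xi/\|y\|_2\le\xi/\sqrt{L_2}$.

If $k$ is bad, let $\vartheta=t\theta$ with $0<t<\varepsilon/\Delta_k$. Then $k$ is good under $\vartheta$. As $t\uparrow\varepsilon/\Delta_k$, the distance tends to $\xi\|\theta\|_2/\Delta_k\le\xi\|\theta\|_2/\varepsilon$.

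In both cases $k$ crosses the threshold strictly. An arbitrarily small perturbation of $\vartheta$ therefore removes any ties, between arms or with the threshold, without changing the status of $k$. So the infimum of $L_1^2\|\theta-\vartheta\|_2^2$ over instances with a different answer is at most $\kappa_0\xi^2$. ∎

## EC.2. Proof of Theorem 1

**Step 0: The clean event.** Let $V_r$ be the information matrix of round $r$. Call the round *clean* if every difference $y$ of two active arms satisfies

$$|y^\top(\hat\theta_r-\theta)|\le\sqrt{2\ell_r}\,\|y\|_{V_r^{-1}}. \tag{EC.1}$$

Given the past, the pulls of round $r$ are fixed, so $y^\top(\hat\theta_r-\theta)$ is sub-Gaussian with variance proxy $\|y\|^2_{V_r^{-1}}$. The round thus fails to be clean with conditional probability at most

$$\binom K2\,2e^{-\ell_r}=\frac{\delta}{2r(r+1)}.$$

The event $\mathcal E$ that every round played is clean therefore has probability at least $1-\delta/2$. We work on $\mathcal E$. By (2) and the choice of $T_r$, the right side of (EC.1) is at most $\varepsilon_r$.

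**Step 1: Correctness.** While arm 1 is active, $\Delta_i=\max_{j\in A_r}(a_j-a_i)^\top\theta$, so

$$|D_i-\Delta_i|\le\varepsilon_r\qquad(i\in A_r). \tag{EC.2}$$

In particular $D_1\le\varepsilon_r$. Hence arm 1 is never removed, and (EC.2) holds in every round. It follows that every label is correct, and that arm $i$ has a label by the end of any round with $3\varepsilon_r<|\Delta_i-\varepsilon|$. Since $\varepsilon_R\le\zeta/4$, the algorithm returns $G_\varepsilon$ within $R$ rounds.

**Step 2: Counting samples.** After a round with $3\varepsilon_r<\xi$, every arm other than arm 1 has a label. If one of them is good, then $\xi<\varepsilon=|\Delta_1-\varepsilon|$, so arm 1 also has a label and the algorithm stops. Otherwise only arm 1 remains active.

A round $r$ with at least two active arms thus has $r=1$ or $3\varepsilon_{r-1}\ge\xi$. In either case $2^r\le6\max\{1,\xi^{-1}\}$, so the sum of $4^r$ over these rounds is at most $48\max\{1,\xi^{-2}\}$.

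In these rounds $g_r\le4d$ by Lemma 1(a). With $\rho\le1$ and $\ell_r\le2\Lambda$, this gives $T_r\le32d\Lambda4^r+n_0$. In all other rounds $g_r=0$ and $T_r=n_0$. Summing,

$$T\le1536\,d\Lambda\max\{1,\xi^{-2}\}+n_0R.$$

**Step 3: Comparison with $H$.** The pair $(1,k)$ belongs to $\mathcal P$ whether $k$ is good or bad, and $m_{1k}=\xi$. By Lemma 1(b),

$$H\ge\frac{2\|a_1-a_k\|_2^2}{L_1^2\xi^2}=\frac2\kappa\max\{1,\xi^{-2}\}.$$

This proves (5). The bound holds at every point of $\mathcal E$, so it also bounds $\mathbb E[T\mid\mathcal E]$. ∎

## EC.3. Proof of Theorem 2

Define clean rounds and $\mathcal E$ by (EC.1), with all arms active. The probability estimates of Step 0 above are unchanged. Every label assigned in a clean round is correct.

**Step 1: Comparing designs.** By Cauchy–Schwarz and Lemma 1(a), $(a_i^\top x)^2\le d\,x^\top V_\pi x$ for all $i$ and $x$. Averaging over $i$ gives the standard inequality $V_p\preceq dV_\pi$ for every design $p$. Take $p$ optimal in (3). For $(j,i)\in\mathcal P$, the rounding guarantee (2) gives

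$$w_{ji}^2\le\frac{4\ell_r}{N_r}\|a_j-a_i\|^2_{V_\pi^{-1}}\le\frac{4d\ell_r}{N_r}\|a_j-a_i\|^2_{V_p^{-1}}\le\frac{2dH\ell_r}{N_r}\,m_{ji}^2.$$

**Step 2: Stopping.** Let $s$ be the largest $r\ge1$ with $N_r\le8dH\ell_r$, or $s=0$ if there is none. For $r>s$ we have $2w_{ji}<m_{ji}$ throughout $\mathcal P$, so a clean round labels every arm. On $\mathcal E$ the algorithm therefore stops by round $s+1$. If $s=0$, then $T=n_0$. Otherwise

$$T\le4N_s\le32dH\ell_s.$$

**Step 3: The logarithm.** It remains to show that $\ell_s\le6\Lambda$ when $s\ge1$. Put $u=e^\Lambda$. Then $u\ge4K/\delta\ge8$, $u\ge4R$, and $\ell_s\le2\log(us)\le us$.

Every margin in (3) is at least $\zeta$, so Lemma 1(a) gives $H\le8d/\zeta^2\le d4^R/2$. Since $d\le K$,

$$2^s\le2N_s\le8d^24^R\ell_s\le u^3\,2^{u/2}s.$$

If $s>u^2\ge64$, this implies $2^s\le s^5$, which is false. Hence $s\le u^2$ and $\ell_s\le6\Lambda$. ∎

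**Remark EC.1.** Each round is clean with conditional probability at least $3/4$. Step 2 therefore also gives the unconditional bound

$$\mathbb E[T]\le N_{s+1}\Big(2+\sum_{t\ge1}2^t4^{-t}\Big)=3N_{s+1}.$$

Steps 1 and 2 use only two properties of $\mathcal P$. It contains every $(j,i)$ with $i$ good and $j\ne i$. For each bad $i$, it contains some $(j,i)$ with $\mu_j-\mu_i>\varepsilon$. The displayed bound thus remains valid if, in the definition of $s$, we replace $H$ by any upper bound on the value of (3) for a set of pairs with these properties.

## EC.4. Proof of Proposition 2

**Part (a).** Let $\eta\le1/4$ be a power of $1/2$, and let $\varepsilon\in\{1,\eta\}$. The first choice keeps $\varepsilon$ fixed, and the second keeps $\|\theta\|_2\le2$. Take

$$a_1=e_1,\quad a_2=e_2,\quad a_3=(1-\eta)e_1+\eta e_3,\quad a_4=e_3,\qquad \theta=-\varepsilon\,(0,\ \eta,\ 1+1/\eta).$$

The gaps are $0$, $\eta\varepsilon$, $(1+\eta)\varepsilon$ and $(1+1/\eta)\varepsilon$. Thus $G_\varepsilon=\{1,2\}$, $L_1=1$, $L_2=2$, $k=3$, $\xi=\zeta=\eta\varepsilon$ and $\kappa=1/(2\eta^2)$.

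*The value $H$ is small.* The uniform design on arms $1,2,4$ has $V_p=I/3$. The pair $(1,3)$ contributes $12\eta^2/(\eta\varepsilon)^2=12/\varepsilon^2$ to (3). Every other pair in $\mathcal P$ has $m_{ji}\ge\varepsilon/2$ and $\|a_j-a_i\|_2^2\le2$. Hence

$$H\le48/\varepsilon^2. \tag{EC.3}$$

*The algorithm is slow.* Define $q$ by $2^{-q}=\eta\varepsilon$, so that $R=q+2$ and $\ell_q\ge\Lambda$. On the clean event $\mathcal E$, in every round $r<q$, (EC.2) gives

$$D_2\le\eta\varepsilon+\varepsilon_r<2\varepsilon_r,\qquad |D_3-\varepsilon|\le\eta\varepsilon+\varepsilon_r<2\varepsilon_r.$$

So arm 2 stays active and arm 3 stays unlabeled. Round $q$ is therefore played with arms 1 and 2 active, and Lemma 1(b) gives $g_q\ge2$. On $\mathcal E$,

$$T\ge T_q\ge\frac{4\Lambda}{\eta^2\varepsilon^2}\ge\frac{\kappa d\Lambda H}{18}.$$

*Inequality (1) fails.* Any event $\mathcal E'$ of probability at least $1-\delta$ has $\mathbb P(\mathcal E\cap\mathcal E')\ge1-3\delta/2\ge1/4$. Hence $\mathbb E[T\mid\mathcal E']\ge\Lambda/(\eta\varepsilon)^2$. Using (EC.3), $\varepsilon\le1$ and $\Lambda\ge1$, inequality (1) would imply

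$$\eta^{-2}\le(144C_4+n_0)R\le(144C_4+n_0)\big(2+2\log_2(1/\eta)\big).$$

This is false for small $\eta$.

The constant that appears in the source's proof is $128(1+\rho)L_1/(\mathcal G_{\mathcal Y}^2L_2)$. Here $\mathcal G_{\mathcal Y}$ is the largest $c$ for which all the vectors $c(a_i-a_j)$ lie in the symmetric convex hull of the arms. Since $\mathcal G_{\mathcal Y}\ge1/2$, that constant is at most $512$ in this example, so it fails as well.

**Part (b).** Take $\varepsilon=1$ and reverse the sign of the second coordinate of $\theta$, keeping the numbering of the arms. The good arms are still 1 and 2, but arm 2 is now best. The definition of $H$ then includes the pair $(2,3)$, whose margin is $2\eta$. Since $\|a_2-a_3\|_2\ge1$, Lemma 1(b) gives $H\ge1/(2\eta^2)$.

The set of pairs from part (a) still has both properties in Remark EC.1. Its pair $(1,3)$ still has margin $\eta$, and its other margins are at least $1/2$. Its value is therefore at most $48$, as in (EC.3). By the remark, the expected sample size of Algorithm 2 is bounded independently of $\eta$, while $H\to\infty$ as $\eta\to0$. ∎

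## EC.5. Proof of Lemma 1

(a) Work in the span of $S$, which has dimension $d'\le d$. Choose a design $\pi$ on $S$ that maximizes $\det V_\pi$. For $i\in S$, the derivative of $\log\det((1-t)V_\pi+ta_ia_i^\top)$ at $t=0$ is $\|a_i\|^2_{V_\pi^{-1}}-d'$, and it cannot be positive. The bound on differences follows from the triangle inequality.

(b) This follows from $V_p\preceq L_1^2I$. ∎
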